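\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\def\P{{\mathbb P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Boolean functions on products of spheres and log-concave measures: noise stability and correlation distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P_t$ be the diffusion semigroup on a product of $n$ spaces. Each factor is a round sphere, or else a line or symmetric interval with density $e^{-V}$, where $V\in C^2$ is even and convex and $V'$ is convex to the right of the origin. We prove that, for every $n$ and every $t>0$, the noise stability of balanced Boolean functions is maximized by a dictator, that is, by the indicator of a hemisphere or a half-line in one coordinate. The Gaussian measure is the borderline case. For a non-Gaussian even log-concave density on the line whose $V'$ is $C^1$ and concave on $(0,\infty)$, dictators are beaten at every $t>0$ once $n$ is large. Thus, for densities proportional to $e^{-|x|^\beta}$ with $\beta\ge1$, dictators are optimal in all dimensions if and only if $\beta\geq2$. We also solve the second moment problem of Li and M\'edard for balanced functions on $(\Z/p\Z)^n$ with nearest-neighbour noise, for all even $p\ge4$ and all noise rates $\epsilon\le1/2$.
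\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$ have independent coordinates, and let $Y$ be obtained by running a reversible diffusion on each coordinate for time $t$. We study the problem of finding the balanced Boolean function $f$ with the largest noise stability $\E f(X)f(Y)=\E(P_{t/2}f)^2$. Li and M\'edard \cite{LM} studied the moments $\E(T_\epsilon f)^\alpha$ on the discrete cube and the discrete torus, and proposed the same questions for general product spaces and Markov semigroups. We answer the question for $\alpha=2$ and balanced $f$, at all noise levels, when each factor is \emph{admissible}. This means that it is a round sphere, or carries an even log-concave density $e^{-V}$ in one dimension with $V\in C^2$ and $V'$ convex to the right of the origin.

\textbf{Noise stability}. There are two classical exact solutions. On the discrete cube the dictator is optimal, because it is an eigenfunction and so attains the maximal correlation bound of Witsenhausen \cite{Wit}. In Gaussian space, half-spaces are optimal by Borell's theorem \cite{Bor}, and they are the only optimizers \cite{MN}. Much more is now known on the cube, including the Courtade--Kumar conjecture \cite{CGJ,KT} and the conjecture of Li and M\'edard for $1<\alpha<2$ \cite{Yu}. On a product of spheres, however, no nonconstant Boolean function is an eigenfunction, and there are no rotations mixing the coordinates. Nevertheless, we show that a dictator is optimal on every product of admissible spaces (Theorem \ref{thm:main}). More precisely, Borell's inequality holds there for all pairs of sets, with the Gaussian correlation chosen so that the best dictator gives equality. Log-concavity alone is not enough. On the line, if $V'$ is $C^1$ and concave on $(0,\infty)$ and the measure is not Gaussian, then at every noise level a majority-type function of many coordinates beats the dictator (Theorem \ref{thm:converse}).

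\textbf{Isoperimetry in product spaces}. The closest published results that we know concern the limit $t\to0$, where the problem becomes isoperimetric. Hadwiger \cite{Had} proved that a half-cube has the least boundary among subsets of $[0,1]^n$ of volume $1/2$. Barthe and Maurey \cite{BM} derived this by comparison with the Gaussian measure, and Barthe \cite{Bar} treated products of spheres and of certain log-concave measures; see also \cite{BBC,Mil}. These arguments use only the minimum of the ratio $\sigma$ between the isoperimetric profile of a factor and the Gaussian profile. At positive time the dictator feels all values of $\sigma$, and a comparison based on the minimum is no longer sharp. Our main step is a comparison which is sharp at each time (Proposition \ref{prop:center}). It rests on a stochastic ordering for additive functionals of Ornstein--Uhlenbeck bridges (Lemma \ref{lem:bridge}). Borell's theorem is an input to the proof.

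\textbf{Non-interactive correlation distillation (NICD)}. Here several players see independent noisy copies of $X$ and try to output the same unbiased bit \cite{MO,MORSS}. Our theorem gives an optimal protocol for two and for three players on admissible products. Motivated by phase-shift keying, Li and M\'edard also considered nearest-neighbour noise on $(\Z/p\Z)^n$. They showed that, when the noise is small in terms of $n$, a maximizer has least edge boundary, a quantity studied by Bollob\'as and Leader \cite{BL}. For even $p\ge4$ we prove that the dictator maximizes $\E(T_\epsilon f)^2$ among balanced functions for all $n$ and all $\epsilon\le1/2$ (Theorem \ref{thm:psk}).

Section \ref{sec:prelim} describes the spaces and recalls the Gaussian facts that we need. Section \ref{sec:main} contains the main theorem and its converse. In Section \ref{sec:nicd} we draw consequences for NICD and, at low noise, for mutual information. Section \ref{sec:general} treats random noise levels and the discrete torus, and Section \ref{sec:disc} lists some open questions.

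\section{Noise operator and isoperimetric profile}\label{sec:prelim}

\begin{defn}
A space $(M,\mu,L)$ is admissible if it is one of the following.
\begin{enumerate}
\item[(a)] A round sphere of any dimension $d\ge1$ and any radius, with the uniform probability measure and the Laplace--Beltrami operator.
\item[(b)] The line, or an interval $[-R,R]$ with reflecting ends, with a probability measure $e^{-V(s)}ds$ and $Lu=u''-V'u'$. Here $V\in C^2$ is even and convex, and $V'$ is convex on $[0,R)$, with $R=\infty$ for the line.
\end{enumerate}
The noise operator is $P_t=e^{tL}$. On a product, $P_t$ is the tensor product of the noise operators of the factors.
\end{defn}

The condition on $V'$ is the one known from the GHS inequality \cite{EMN}. Boolean functions take values in $\{0,1\}$, and are balanced if their mean is $1/2$. Throughout, $(X,Y)$ is the pair with $\E f(X)g(Y)=\langle f,P_tg\rangle$.

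Let $\zeta:M\to\R$ be the signed distance from an equator in case (a), and the identity in case (b). On a sphere of radius $\varrho$, the density $e^{-V(s)}$ of $\zeta$ is proportional to $\cos^{d-1}(s/\varrho)$ for $|s|<R=\pi\varrho/2$, so $V'$ is again convex on $[0,R)$. Let $F$ be the distribution function of $\zeta$, and put
$$
H_a=\{\zeta<F^{-1}(a)\},\qquad I(a)=e^{-V(F^{-1}(a))},\qquad 0<a<1.
$$
The \emph{dictator} of $M$ is $f_0=\one_{H_{1/2}}$, and its correlation is
$$
c_M(t)=4\Cov(f_0(X),f_0(Y))\in(0,1).
$$
A dictator on a product is $f_0$ or $1-f_0$ applied to one coordinate, for any choice of equator.

The sets $H_a$ have the least boundary measure among sets of measure $a$. This is the L\'evy--Schmidt theorem in case (a), and Bobkov's theorem \cite{Bob} in case (b). By the coarea formula, for $u\in C^1(M)$,
\begin{equation}\label{eq:iso}
\int_{\{\ell_1<u<\ell_2\}}|\nabla u|\,d\mu\ge\int_{\ell_1}^{\ell_2}I(\mu(u>\ell))\,d\ell .
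\end{equation}
Let $D(t,a,b)=\langle \one_{H_a},P_t\one_{H_b}\rangle$, and write $P_t\one_{H_b}=v(\zeta)$. At $s=F^{-1}(a)$ we have $\partial_aD=v(s)$, and the divergence theorem gives $\partial_tD=I(a)v'(s)$. Hence
\begin{equation}\label{eq:D}
\partial_tD=I(a)^2\,\partial_a^2D,\qquad D(0,a,b)=\min(a,b).
\end{equation}

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. For standard Gaussians $N,N'$ with correlation $r$, put
$$
J_r(a,b)=\P(\Phi(N)\le a,\ \Phi(N')\le b).
$$
This is increasing in $r$, and $J_r(\frac12,\frac12)=\frac14+\frac1{2\pi}\arcsin r$.

\begin{thm}[Borell \cite{Bor}; Mossel and Neeman \cite{MN}]\label{thm:borell}
Let $N,N'$ be standard Gaussian vectors in $\R^n$, jointly Gaussian with $\E N_iN'_j=r\delta_{ij}$, where $0<r<1$. If $A,B$ have Gaussian measures $a,b\in(0,1)$, then $\P(N\in A,N'\in B)\le J_r(a,b)$. Equality holds only for parallel half-spaces, up to null sets.
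\end{thm}

For $r=e^{-\tau}$, define $\Gamma_\tau(x,y)=J_r(\Phi(x),\Phi(y))$ and
$$
k_\tau(x,y)=\frac{r}{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{x^2-2rxy+y^2}{2(1-r^2)}\Big).
$$
With $\mathcal A=\partial_x^2+x\partial_x$, direct differentiation gives
\begin{equation}\label{eq:Gamma}
\partial_\tau\Gamma_\tau=\mathcal A\Gamma_\tau=-k_\tau,\qquad \Gamma_0(x,y)=\min(\Phi(x),\Phi(y)).
\end{equation}
The diffusion $Z$ generated by $\mathcal A$ solves $dZ=Z\,d\tau+\sqrt2\,dW$, and its transition density is $k_\tau(x,y)/\varphi(y)$.

We compare $M$ with Gaussian space through the even positive function
$$
\sigma(x)=I(\Phi(x))/\varphi(x).
$$

\begin{lem}\label{lem:sigma}
(i) If $M$ is admissible, then $\sigma$ is nondecreasing on $[0,\infty)$.

(ii) Let $M=\R$, with $V$ even and convex and with $V'$ concave and $C^1$ on $(0,\infty)$. Then $\sigma$ is nonincreasing on $[0,\infty)$, and it is constant only if $\mu$ is Gaussian.
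\end{lem}

\begin{proof}
Let $S=\Phi^{-1}\circ F$. Then $S'\varphi(S)=e^{-V}$, so $\sigma(S)=S'$. On $(0,R)$ the function $q=\sigma'(S)=S''/S'$ satisfies
$$
q=SS'-V',\qquad (qe^{-S^2/2})'=(S'^2-V'')e^{-S^2/2}.
$$
In case (i) we have $q(0)=0$. Suppose that $q<0$ on a maximal interval $(s_1,s_2)\subseteq(0,R)$, so that $q(s_1)=0$. On this interval $S'^2-V''$ decreases. It takes negative values arbitrarily close to $s_1$, so it is negative throughout. Thus $qe^{-S^2/2}$ decreases and $s_2=R$. Then $\sigma'(x)\le-\delta e^{x^2/2}$ for some $\delta>0$ and all large $x$, which contradicts $\sigma>0$.

In case (ii) we have $q(0+)\le0$. If $q>0$ somewhere, the same argument with signs reversed gives $\sigma'(x)\ge\delta e^{x^2/2}$ for large $x$. Then $R=\int_0^\infty dx/\sigma(x)<\infty$, a contradiction. Finally, if $\sigma$ is constant, then $S$ is linear and $\mu$ is Gaussian.
\end{proof}

\section{Main results}\label{sec:main}

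\begin{thm}\label{thm:main}
Let $M_1,\dots,M_n$ be admissible and let $t>0$. Put $c=\max_ic_{M_i}(t)$ and $r=\sin(\pi c/2)$. For all Boolean functions $f,g$ on $M_1\times\dots\times M_n$,
\begin{align}
\E f(X)g(Y)&\le J_r(\E f,\E g),\label{eq:main1}\\
|\Cov(f(X),g(Y))|&\le c\sqrt{\Var f\,\Var g}.\label{eq:main2}
\end{align}
Both are equalities when $f=g$ is a dictator in a coordinate with $c_{M_i}(t)=c$. In particular, such a dictator maximizes $\E f(X)f(Y)$ among balanced Boolean functions. If all factors are spheres, there are no other maximizers, up to null sets.
\end{thm}

We first study equation \eqref{eq:D} in Gaussian coordinates. Call a function $\sigma:\R\to(0,\infty)$ \emph{regular} if it is smooth, even, nondecreasing on $[0,\infty)$ and constant outside a compact set. Let $\Xi$ be the diffusion generated by $\sigma^2\mathcal A$, and put
$$
C(t,x,y)=\E_x\,\Gamma_0(\Xi_t,y).
$$
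For $\sigma=1$ this is $\Gamma_t(x,y)$. The next statement says that a Gaussian pair which matches $C$ at the origin dominates it everywhere.

\begin{prop}\label{prop:center}
Let $\sigma$ be regular and let $t>0$. There is $\tau_0\in(0,\infty)$ such that $C(t,x,y)\le\Gamma_{\tau_0}(x,y)$ for all $x,y$, with equality at $x=y=0$.
\end{prop}

The proof uses the bridge of $Z$ from $x$ to $y$ in time $\tau$. It can be written as
\begin{equation}\label{eq:bridge}
Z^{x,y}_s=Z^{0,0}_s+x\,\frac{\sinh(\tau-s)}{\sinh\tau}+y\,\frac{\sinh s}{\sinh\tau},\qquad 0\le s\le\tau,
\end{equation}
where $Z^{0,0}$ is a centered Gaussian process whose law is invariant under $s\mapsto\tau-s$.

\begin{lem}\label{lem:bridge}
Let $w$ be smooth, even, nonincreasing on $[0,\infty)$ and constant outside a compact set. For all $x,y$ and $\tau>0$, the variable $\int_0^\tau w(Z_s^{x,y})\,ds$ is stochastically dominated by $\int_0^\tau w(Z_s^{0,0})\,ds$.
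\end{lem}

\begin{proof}
Let $G$ be smooth and nonincreasing, with $G'$ compactly supported, and put
$$
u(\tau,z,x,y)=\E\, G\Big(z+\int_0^\tau w(Z^{x,y}_s)\,ds\Big).
$$
We must show that $u$ is smallest at $x=y=0$. By \eqref{eq:bridge}, $u$ is smooth in $(z,x,y)$, with derivatives continuous in all variables. It is invariant under $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$. It suffices to prove that
\begin{equation}\label{eq:wedge}
u_x\ge0\quad\text{on the wedge }x\ge|y|.
\end{equation}
Indeed, the images of the wedge under these symmetries cover the plane. On the wedge, \eqref{eq:wedge} gives $u(x,y)\ge u(|y|,y)$, and by symmetry $\frac{d}{dx}u(x,\pm x)=2u_x(x,\pm x)\ge0$.

Fix $\tau_1>0$ and consider $\tau^{-3/4}u_x$ for $0<\tau\le\tau_1$, $z\in\R$ and $x\ge|y|$. We have
$$
u_x=\E\Big[G'\Big(z+\int_0^\tau w(Z_s^{x,y})\,ds\Big)\int_0^\tau w'(Z^{x,y}_s)\frac{\sinh(\tau-s)}{\sinh\tau}\,ds\Big].
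$$
So $u_x=O(\tau)$ uniformly, and $u_x=0$ for large $|z|$. Suppose that $x\to\infty$ along a sequence on which $y/x$ converges and $\tau$ has a positive limit. For all but at most one value of $s/\tau$, the mean of $Z_s^{x,y}$ tends to $\pm\infty$. Since $w'$ has compact support, $u_x\to0$. Hence, if \eqref{eq:wedge} fails for some $\tau\le\tau_1$, then $\tau^{-3/4}u_x$ attains a negative minimum. At that point $x>0$, because $u_x$ vanishes at the origin.

Choose $e\in\{1,-1\}$ with $ey\ge0$ at that point, and put $U(x,y)=u(x,ey)$. Then $U(x,y)=U(y,x)$, and $\tau^{-3/4}U_x$ has a negative minimum over the wedge at a point with $x\ge y\ge0$. There,
\begin{equation}\label{eq:min}
U_x<0,\qquad U_{xz}=0,\qquad U_{x\tau}\le\frac{3}{4\tau}U_x .
\end{equation}
The backward equation of the bridge reads
$$
U_\tau=U_{xx}+bU_x+w(x)U_z,\qquad b=\frac{ey-x\cosh\tau}{\sinh\tau}.
$$
Differentiating it in $x$ and in $y$, we obtain
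\begin{align}
U_{x\tau}&=U_{xxx}+bU_{xx}-(\coth\tau)\,U_x+wU_{xz}+w'(x)U_z,\label{eq:dx}\\
U_{y\tau}&=U_{xxy}+bU_{xy}+\frac{e}{\sinh\tau}\,U_x+wU_{yz}.\label{eq:dy}
\end{align}
Note that $w'(x)U_z\ge0$ for $x\ge0$.

If $x>y$ at the minimum, then $U_{xx}=0$ and $U_{xxx}\ge0$. So \eqref{eq:dx} gives $U_{x\tau}>0$, contradicting \eqref{eq:min}.

Suppose that $x=y$. On the diagonal, symmetry gives $U_{y\tau}=U_{x\tau}$, $U_{yz}=U_{xz}$ and $U_{xyy}=U_{xxy}$. Minimality along the diagonal, and in the direction of increasing $x$, therefore gives
$$
U_{xx}+U_{xy}=0,\qquad U_{xxx}+3U_{xxy}\ge0,\qquad U_{xx}\ge0 .
$$
Also $b<0$. Adding three times \eqref{eq:dy} to \eqref{eq:dx}, we find
$$
4U_{x\tau}\ge-2bU_{xx}+\frac{3e-\cosh\tau}{\sinh\tau}\,U_x\ge\frac2\tau\,U_x>\frac3\tau\, U_x .
$$
This again contradicts \eqref{eq:min}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:center}]
\emph{Case 1: $xy\ge0$.} The difference $C-\Gamma_\tau$ is invariant under $(x,y)\mapsto(-x,-y)$, so we assume $x,y\ge0$. We use a deterministic clock adapted to the origin. This device comes from the representation of implied variance as an average of local variance \cite[Chapter 3]{Gat}. For $\delta>0$, Peano's theorem gives a solution on $[0,t]$ of
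\begin{equation}\label{eq:clock}
\theta(0)=\delta,\qquad \theta'(t-s)=\frac{\E_0[\sigma^2(\Xi_s)\,k_{\theta(t-s)}(\Xi_s,0)]}{\E_0[k_{\theta(t-s)}(\Xi_s,0)]}.
\end{equation}
The function $h_s(z)=(\sigma^2(z)-\theta'(t-s))\,k_{\theta(t-s)}(z,0)$ is even, and $\E_0h_s(\Xi_s)=0$. For some $z_s\ge0$ it is nonpositive on $[0,z_s)$ and nonnegative on $(z_s,\infty)$. We can write $k_{\theta(t-s)}(z,y)=\gamma_se^{\lambda_sz}k_{\theta(t-s)}(z,0)$ with $\gamma_s>0$ and $\lambda_s\ge0$. It\^o's formula for $\Gamma_{\theta(t-s)}(\Xi_s,y)$ and \eqref{eq:Gamma} yield
\begin{equation}\label{eq:duhamel}
\Gamma_{\theta(t)}(x,y)-\E_x\Gamma_\delta(\Xi_t,y)=\int_0^t\gamma_s\,\E_x\big[h_s(\Xi_s)e^{\lambda_s\Xi_s}\big]\,ds .
\end{equation}

Let $g_s$ be the transition density of $\Xi$, and put $\ell(z)=g_s(x,z)/g_s(0,z)$. Both $\Xi$ and $|\Xi|$ are continuous strong Markov processes on an interval, so their transition densities are totally positive of order two \cite{KM}. This means that $\ell$ is nondecreasing on $\R$ and that $\ell(z)+\ell(-z)$ is nondecreasing on $[0,\infty)$. Hence
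$$
m(z)=(\ell(z)+\ell(-z))\cosh\lambda_sz+(\ell(z)-\ell(-z))\sinh\lambda_sz
$$
is nondecreasing on $[0,\infty)$, and
$$
\E_x\big[h_s(\Xi_s)e^{\lambda_s\Xi_s}\big]=\int_0^\infty h_s(z)\,(m(z)-m(z_s))\,g_s(0,z)\,dz\ge0 .
$$
So \eqref{eq:duhamel} is nonnegative, and it vanishes at $x=y=0$. Now let $\delta\to0$. We have $\min\sigma^2\le\theta'\le\max\sigma^2$, and $\Gamma_\tau(0,0)$ is strictly decreasing in $\tau$. Thus $\theta(t)$ converges to the unique $\tau_0\in(0,\infty)$ with $\Gamma_{\tau_0}(0,0)=C(t,0,0)$, and the inequality follows.

\emph{Case 2: $xy\le0$.} Let $w=\sigma^{-2}$. We can realize $\Xi_t$ as $Z_T$, where the bounded stopping time $T$ is defined by $\int_0^Tw(Z_s)ds=t$. Put
$$
Q_\tau(x,z)=\P\Big(\int_0^\tau w(Z_s^{x,z})\,ds\le t\Big),\qquad Q_\tau=Q_\tau(0,0).
$$
By Dynkin's formula and \eqref{eq:Gamma},
\begin{align*}
\Gamma_\delta(x,y)-\E_x\Gamma_\delta(Z_T,y)&=\E_x\int_0^Tk_\delta(Z_\tau,y)\,d\tau\\
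&=\int_0^\infty\!\!\int_\R k_\tau(x,z)Q_\tau(x,z)\frac{k_\delta(z,y)}{\varphi(z)}\,dz\,d\tau .
\end{align*}
Lemma \ref{lem:bridge} gives $Q_\tau(x,z)\ge Q_\tau$, so the inner integral is at least $k_{\tau+\delta}(x,y)Q_\tau$. Letting $\delta\to0$, we get
\begin{equation}\label{eq:local}
\Gamma_0(x,y)-C(t,x,y)\ge\int_0^\infty k_\tau(x,y)Q_\tau\,d\tau .
\end{equation}
At $x=y=0$ this is an equality, by the reverse Fatou lemma. Indeed, the probability measure $k_\delta(z,0)dz/\varphi(z)$ tends to the point mass at $0$. The function $k_\tau(0,z)Q_\tau(0,z)$ is upper semicontinuous in $z$, is $O(\tau^{-1/2})$ uniformly in $z$, and vanishes for $\tau>t\max\sigma^2$.

Since $\Gamma_0-\Gamma_{\tau_0}=\int_0^{\tau_0}k_\tau\,d\tau$, the function
$$
\Delta(\tau)=k_\tau(0,0)\,(Q_\tau-\one_{\{\tau\le\tau_0\}})
$$
therefore has integral zero. It is nonpositive before $\tau_0$ and nonnegative after. As $xy\le0$, the ratio
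$$
\omega(\tau)=\frac{k_\tau(x,y)}{k_\tau(0,0)}=\exp\Big(-\frac{x^2+y^2+2e^{-\tau}|xy|}{2(1-e^{-2\tau})}\Big)
$$
is nondecreasing in $\tau$. By \eqref{eq:local},
$$
\Gamma_{\tau_0}(x,y)-C(t,x,y)\ge\int_0^\infty(\omega(\tau)-\omega(\tau_0))\Delta(\tau)\,d\tau\ge0 .\qedhere
$$
\end{proof}

To pass to arbitrary sets we use parabolic symmetrization, which goes back to Bandle \cite{Ban}. We include a proof of the form that we need. For a regular $\tilde\sigma$ with associated function $C$, put $\tilde I=(\tilde\sigma\varphi)\circ\Phi^{-1}$ and $\tilde D(t,a,b)=C(t,\Phi^{-1}(a),\Phi^{-1}(b))$. Then $\tilde D$ solves \eqref{eq:D} with $\tilde I$ in place of $I$. Since $\Phi(\Xi)$ is a martingale, $ab\le\tilde D\le\min(a,b)$ and $\partial_t\tilde D\le0$. In particular, $\tilde D$ is concave in $a$.

\begin{lem}\label{lem:sym}
Let $M$ be admissible, and let $\tilde\sigma\le\sigma$ be regular. Then $\langle\one_A,P_t\one_B\rangle\le\tilde D(t,\mu(A),\mu(B))$ for all $A,B\subseteq M$.
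\end{lem}

\begin{proof}
Fix $b=\mu(B)$ and drop it from the notation. Let $u_t=P_t\one_B$, with decreasing rearrangement $u_t^*$ on $[0,1]$, and put
$$
\Lambda(t,a)=\int_0^au_t^*=\max\{\langle f,u_t\rangle:0\le f\le1,\ \E f=a\}.
$$
This function is continuous, and it equals $\tilde D$ when $t=0$ or $a\in\{0,1\}$. If the lemma fails, then for some $\varepsilon,t_1>0$ the function $\Lambda-\tilde D-\varepsilon a(1-a)$ has a positive maximum on $[0,t_1]\times[0,1]$, at a point with $t>0$ and $0<a<1$. At this point write $u=u_t$ and $\kappa=2\varepsilon-\partial_a^2\tilde D>0$, and let $f$ attain $\Lambda(t,a)$. Varying the time with $f$ fixed gives
\begin{equation}\label{eq:time}
\langle f,Lu\rangle\ge\partial_t\tilde D>-\kappa\tilde I(a)^2\ge-\kappa I(a)^2 .
\end{equation}
Varying $a$ gives
$$
\int_0^h(u^*(a-s)-u^*(a+s))\,ds=2\Lambda(t,a)-\Lambda(t,a-h)-\Lambda(t,a+h)\ge(\kappa-o(1))h^2.
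$$
So along a sequence $h\to0$ the levels $\ell_1=u^*(a+h)$ and $\ell_2=u^*(a-h)$ satisfy $\ell_2-\ell_1\ge(2\kappa-o(1))h$. The sets $\{u\ge\ell_2\}\subseteq\{u>\ell_1\}$ have measures in $[a-h,a+h]$. Let $\chi$ be $(u-\ell_1)/(\ell_2-\ell_1)$ truncated to $[0,1]$. One of $f$ and $\one_{\{u\ge\ell_2\}}$ dominates the other, so $\|\chi-f\|_1\le3h$. Hence $\chi\to f$ in $L^2$. By the Cauchy--Schwarz inequality and \eqref{eq:iso},
$$
-\langle\chi,Lu\rangle=\frac1{\ell_2-\ell_1}\int_{\{\ell_1<u<\ell_2\}}|\nabla u|^2d\mu\ge\frac{\ell_2-\ell_1}{2h}\min_{[a-h,a+h]}I^2 .
$$
In the limit, $\langle f,Lu\rangle\le-\kappa I(a)^2$, contradicting \eqref{eq:time}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{One factor.} Let $0<\delta<1/2$. By Lemma \ref{lem:sigma}, there is a regular $\tilde\sigma\le\sigma$ with $\tilde I^2\ge(1-\delta)I^2$ on $[\delta,1-\delta]$. Take $b=1/2$. By concavity, $\tilde D(t/(1-\delta),a,b)$ is a subsolution of \eqref{eq:D} for $a\in[\delta,1-\delta]$. It agrees with $D$ at $t=0$, and differs from $D$ by at most $\delta$ at the two endpoints. The maximum principle gives
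$$
\tilde D(t,\tfrac12,\tfrac12)\le D((1-\delta)t,\tfrac12,\tfrac12)+\delta .
$$
By Lemma \ref{lem:sym} and Proposition \ref{prop:center}, inequality \eqref{eq:main1} holds with the correlation $\tilde r$ determined by $J_{\tilde r}(\frac12,\frac12)=\tilde D(t,\frac12,\frac12)$. Since $D(t,\frac12,\frac12)=(1+c)/4=J_r(\frac12,\frac12)$, we have $\limsup_{\delta\to0}\tilde r\le r$. This proves \eqref{eq:main1} for $n=1$.

\emph{Products.} We symmetrize one coordinate at a time, as is usual in isoperimetry (see, e.g., \cite{Ros}). Each factor satisfies \eqref{eq:main1} with the common value $r$. Replace $(X_1,Y_1)$ by a Gaussian pair with correlation $r$. Replace each section of $\{f=1\}$ and $\{g=1\}$ in the first coordinate by the left half-line of the same measure. The means of $f$ and $g$ do not change. Conditioning on the other coordinates shows that $\E f(X)g(Y)$ does not decrease. After $n$ such steps, Theorem \ref{thm:borell} gives \eqref{eq:main1}.

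\emph{Correlations.} Write $r=\cos\vartheta$, so that $\vartheta=\pi(1-c)/2$, and let $a=\E f=\Phi(x)$. Integrating \eqref{eq:Gamma}, we have
$$
a-J_r(a,a)=\frac1{2\pi}\int_0^\vartheta\exp\Big(-\frac{x^2}{1+\cos s}\Big)ds .
$$
The integrand is nonincreasing, and for $\vartheta=\pi/2$ the right side equals $a(1-a)$. So $a-J_r(a,a)\ge(1-c)a(1-a)$, which gives \eqref{eq:main2} for $f=g$. The general case follows from the Cauchy--Schwarz inequality, since $P_t$ is positive definite.

\emph{Uniqueness on spheres.} Let $f$ be a balanced maximizer, and suppose first that $n=1$. We use polarization. The heat kernel $K(x,y)$ is bounded, positive and strictly decreasing in the distance. For a unit vector $\nu$, let $x^\nu$ be the reflection of $x$ in $\nu^\perp$, and put $\Delta(x)=f(x)-f(x^\nu)$ on $H=\{x\cdot\nu>0\}$. The odd part of $f$ under this reflection contributes
$$
\frac12\iint_{H\times H}\Delta(x)\Delta(y)\,(K(x,y)-K(x,y^\nu))\,d\mu(x)\,d\mu(y)
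$$
to $\langle f,P_tf\rangle$. Keeping the even part and replacing $\Delta$ by $|\Delta|$ gives another balanced Boolean function. So $\Delta$ has one sign. Put $v=\int xf(x)\,d\mu$, so that $v\cdot\nu=\int_H(x\cdot\nu)\Delta\,d\mu$. Then $\Delta\ge0$ whenever $v\cdot\nu\ge0$. Hence $f(x)\ge f(y)$ for almost all pairs with $v\cdot x\ge v\cdot y$. It follows that $v\neq0$ and that $f$ is the indicator of a hemisphere.

For $n>1$, let $\bar f(x_1)$ be the mean of $f(x_1,\cdot)$. Put $A_z=\{\bar f>\Phi(z)\}$ and $m(z)=\mu_1(A_z)$. Apply \eqref{eq:main1} to the last $n-1$ factors, then to the sets $A_z$ in the first factor, and then apply Theorem \ref{thm:borell} to $\{(x,z):\Phi(x)<m(z)\}$. This gives
$$
\langle f,P_tf\rangle\le\E J_r(\bar f(X_1),\bar f(Y_1))\le\E J_r(m(N),m(N'))\le J_r(\tfrac12,\tfrac12).
$$
All three are equalities, so the planar set is a half-plane through the origin. There are three possibilities.

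If $m(z)=\Phi(-\lambda z)$ with $0<\lambda<\infty$, the second equality gives $J_r(a,b)\le\|K\|_\infty ab$ for all $a,b$. This is false as $a=b\to0$. If $m=1/2$, then $\bar f$ is Boolean and $f$ depends only on $x_1$. If $m=\one_{\{z<0\}}$, then $\bar f=1/2$. The first equality then says that almost all pairs of sections $f',f''$ of $f$ have $\langle f',P_tf''\rangle=J_r(\frac12,\frac12)$. By \eqref{eq:main1}, $\langle f'-f'',P_t(f'-f'')\rangle\le0$, so $f'=f''$ and $f$ does not depend on $x_1$. Induction on $n$ completes the proof.
\end{proof}

\begin{rmk}
Lemma \ref{lem:sym} uses the geometry of $M$ only through \eqref{eq:iso}. So, by the L\'evy--Gromov inequality, \eqref{eq:main1} and \eqref{eq:main2} remain true, with the same constants, if a unit sphere $S^d$, $d\ge2$, is replaced by any closed connected $d$-manifold with Ricci curvature at least $d-1$.
\end{rmk}

On the other side of the Gaussian measure, the conclusion fails at every noise level.

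\begin{thm}\label{thm:converse}
Let $e^{-V}$ be a non-Gaussian probability density on $\R$, with $V$ even and convex and with $V'$ concave and $C^1$ on $(0,\infty)$. For every $t>0$ and all sufficiently large $n$, some balanced Boolean function on $\R^n$ has strictly larger noise stability than the dictator.
\end{thm}

\begin{proof}
By Lemma \ref{lem:sigma}, $\sigma$ is nonconstant and nonincreasing in $|x|$. It is also positive, bounded and locally Lipschitz, so $\Xi$ is well defined and $\Xi_s$ has full support for $s>0$. By \eqref{eq:D} and It\^o's formula, $C(t,x,y)=D(t,\Phi(x),\Phi(y))$.

Equations \eqref{eq:clock} and \eqref{eq:duhamel} remain valid. Take $x=0$ and $y\ne0$. The integrand in \eqref{eq:duhamel} is a positive multiple of the covariance of $\sigma^2(\Xi_s)$ and $\cosh(\lambda_s\Xi_s)$ under the law weighted by $k_{\theta(t-s)}(\Xi_s,0)$. So it is a strictly negative continuous function of $s$ and $\theta(t-s)$. Chebyshev's association inequality gives $\E_0\sigma^2(\Xi_s)\le\theta'(t-s)\le\sigma^2(0)$. Hence, for $t/3\le s\le2t/3$, the value $\theta(t-s)$ stays in a compact subset of $(0,\infty)$ as $\delta\to0$, and the integral stays away from zero. With $r(t)=\sin(\pi c_M(t)/2)$, we obtain
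$$
D(t,\tfrac12,b)>J_{r(t)}(\tfrac12,b)\qquad\text{for }b\in(0,1),\ b\ne\tfrac12.
$$
Let $v$ and $v_0$ be the derivatives of the two sides in $b$. The function $v_0$ is strictly decreasing, so integration by parts gives $\int_0^1(v^2-v_0^2)\ge2\int_0^1v_0(v-v_0)>0$. By the semigroup property, $\int v^2=J_{r(2t)}(\frac12,\frac12)$ and $\int v_0^2=J_{r(t)^2}(\frac12,\frac12)$. Thus $r(2t)>r(t)^2$ for every $t>0$.

Let $\rho$ be the norm of $P_t$ on mean zero functions in $L^2(\mu)$. Then
$$
r(2t)^{2^{j-1}}\le r(2^jt)\le\frac\pi2\,c_M(2^jt)\le\frac\pi2\,\rho^{2^j}.
$$
Letting $j\to\infty$ gives $\rho\ge r(2t)^{1/2}>r(t)$. Choose $\psi$ with mean $0$, variance $1$ and $\rho'=\langle\psi,P_t\psi\rangle>r(t)$. By the central limit theorem, the indicator of $\{\sum_i\psi(x_i)>0\}$ has mean tending to $1/2$ and noise stability tending to $J_{\rho'}(\frac12,\frac12)>J_{r(t)}(\frac12,\frac12)$. A change on a set of measure $o(1)$ makes it balanced.
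\end{proof}

\begin{coro}
Let $\beta\ge1$ and $t>0$. For the product of densities proportional to $e^{-|x|^\beta}$, the dictator is a most stable balanced Boolean function in every dimension if and only if $\beta\ge2$.
\end{coro}

\section{Correlation distillation and mutual information}\label{sec:nicd}

Let $Y^1,\dots,Y^k$ be conditionally independent given $X$, with each $(X,Y^j)$ distributed as $(X,Y)$. Player $j$ outputs $f_j(Y^j)$, where $f_j$ is a balanced Boolean function.

\begin{coro}\label{cor:nicd}
On a product of admissible spaces, put $c=\max_ic_{M_i}(2t)$. The largest probability that all outputs agree is $(1+c)/2$ for $k=2$ and $(1+3c)/4$ for $k=3$. It is attained by a common dictator.
\end{coro}

\begin{proof}
Each pair $(Y^i,Y^j)$ is governed by $P_{2t}$. By \eqref{eq:main2}, two players disagree with probability at least $(1-c)/2$, with equality for the best dictator. When three bits are not all equal, exactly two of the three pairs disagree.
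\end{proof}

For other functionals we obtain optimality to first order at low noise, uniformly in the dimension. The choice $h(u)=u-u^\alpha$ with $\alpha>1$ gives the $\alpha$-stability of \cite{LM}. For the binary entropy $h$, we have $\E h(P_tf)=H(f(Y)|X)$, which is the quantity in the Courtade--Kumar problem.

\begin{coro}
Let $M$ be admissible. Let $h$ be concave and H\"older continuous on $[0,1]$, with $h(0)=h(1)=0$. For balanced Boolean functions $f$ on $M^n$,
$$
\E h(P_tf)\ge(1-o(1))\,\E h(P_tf_0)\qquad\text{as }t\to0,
$$
where the term $o(1)$ does not depend on $n$ or $f$.
\end{coro}

\begin{proof}
Write $r=\cos\vartheta$. By \eqref{eq:main1}, for every $\ell$,
$$
\E(P_tf-\ell)_+\le\sup_b\big(J_r(\tfrac12,b)-\ell b\big)=\E(\Phi(N\cot\vartheta)-\ell)_+ .
$$
The means agree, so $\E h(P_tf)\ge\E h(\Phi(N\cot\vartheta))$. As $\vartheta\to0$, the right side is asymptotic to $(\vartheta/\sqrt{2\pi})\int h(\Phi(z))dz$.

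The diffusion followed by $\zeta$ has bounded drift near $0$. So $P_tf_0\to\Phi(-z)$ at $\zeta=z\sqrt{2t}$, and $|P_tf_0-f_0|\le C\exp(-\min(\zeta^2,1)/(Ct))$ for some $C$ and all small $t$. Dominated convergence gives
$$
\E h(P_tf_0)\sim I(\tfrac12)\sqrt{2t}\int h(\Phi(z))dz,\qquad
\vartheta=\pi\,\E|P_tf_0-f_0|\sim\sqrt{2\pi}\,I(\tfrac12)\sqrt{2t}.\qedhere
$$
\end{proof}

\section{General models}\label{sec:general}

\subsection{Random noise levels}

Let $K$ be a self-adjoint Markov operator on a space with a given balanced Boolean function $f_0$, and put $c(K)=4\Cov(f_0,Kf_0)$. We say that \emph{dictators are optimal for $K$} if
$$
\Cov(f,K^{\otimes n}f)\le c(K)\Var f\qquad\text{for all $n$ and all Boolean $f$}.
$$

\begin{lem}\label{lem:mix}
Let $K$ be positive semidefinite, and let $U\ge0$ be a random variable. Suppose that, for every value $u$ of $U$, the power $K^u$ is a Markov operator for which dictators are optimal. Then dictators are optimal for $\E K^U$.
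\end{lem}

\begin{proof}
For $\lambda_1,\dots,\lambda_n\in[0,1]$, Chebyshev's association inequality gives $\prod_i\E\lambda_i^U\le\E\prod_i\lambda_i^U$. By the spectral theorem, $(\E K^U)^{\otimes n}\preceq\E (K^U)^{\otimes n}$. It remains to note that $c(\cdot)$ is linear.
\end{proof}

\begin{coro}\label{cor:sub}
On an admissible space, dictators are optimal for $\E P_U$, for every random time $U\ge0$.
\end{coro}

Here each coordinate receives its own independent time. On spheres this covers von Mises--Fisher noise, which is a mixture of heat kernels \cite{HW}.

\subsection{Discrete torus}

Let $p=2q\ge4$, and let $f_0$ be the indicator of $\{0,\dots,q-1\}\subset\Z/p\Z$. The type II noise of \cite{LM} is $T_\epsilon f(x)=\E f(x+Z)$. The coordinates of $Z$ are independent, and equal $0,1,-1$ with probabilities $1-\epsilon,\epsilon/2,\epsilon/2$.

\begin{thm}\label{thm:psk}
Let $p\ge4$ be even and let $0\le\epsilon\le1/2$. Every Boolean function $f$ on $(\Z/p\Z)^n$ with mean $a$ satisfies
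$$
\E(T_\epsilon f)^2\le a-\frac{4\epsilon(2-\epsilon)}{p}\,a(1-a).
$$
Equality holds for the dictator $f_0(x_1)$.
\end{thm}

The spectral gap only gives a coefficient of order $\epsilon/p^2$ here. Also, because the steps are bounded, \eqref{eq:main1} fails for every $r<1$. We instead adapt the subadditivity argument that Kindler and O'Donnell \cite{KO}, following Kane, used in Gaussian space.

\begin{proof}
Let $K=T_{1/2}$ on one coordinate. Its eigenvalues are $\cos^2(\pi j/p)\ge0$. We have $T_\epsilon=(1-2\epsilon)\mathrm{Id}+2\epsilon K$, so $T_\epsilon^2=\E K^U$ with $U$ binomial with parameters $2$ and $2\epsilon$. One computes $c(K)=1-1/q$ and $c(K^2)=1-3/(2q)$, whence $c(T_\epsilon^2)=1-4\epsilon(2-\epsilon)/p$. By Lemma \ref{lem:mix}, it suffices to show that dictators are optimal for $K^u$ with $u=1,2$.

For $u=1$ let $m=q$, and for $u=2$ let $m=\lfloor2q/3\rfloor$. In both cases $m\ge q/2$, and $\eta=1-m(1-c(K^u))$ lies in $[0,1/q]$. Let $W$ have the law
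$$
\P(W=0)=\frac1{2q}+\frac\eta2,\qquad \P(W=q)=\frac1{2q}-\frac\eta2,\qquad \P(W=j)=\frac1q\quad(0<j<q).
$$
Thus $\E W=q(1-\eta)/2$. We claim that $W=W_1+\dots+W_m$ for some dependent variables $W_j$, each distributed as the length of a step of $K^u$.

For $u=1$ we have $\E W=m/2$. Place $W$ ones in uniformly random positions among the $m$ available, and zeros elsewhere.

For $u=2$ we have $\E W=3m/4$, and we need the probabilities $\frac38,\frac12,\frac18$ on $0,1,2$. Given $W$, place $B$ twos and $W-2B$ ones in uniformly random positions. Both $B=(W-m)_+$ and $B=\lfloor W/2\rfloor$ are feasible, since $W\le2m$. Moreover,
$$
\E(W-m)_+=\frac{m(q-m)}{4q}\le\frac m8=\frac{\E W}6\le\E\lfloor W/2\rfloor .
$$
For the last inequality, note that $\lfloor j/2\rfloor-j/6$ equals $-1/6$ at $j=1$, equals $2/3$ at $j=2$ and is otherwise nonnegative, while $\P(W=1)\le4\P(W=2)$. A mixture of the two rules has $\E B=m/8$, which proves the claim.

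Take independent copies of this construction in the $n$ coordinates, and multiply each by an independent random sign. Starting from a uniform point $X^0$ and adding the $m$ steps in turn, we obtain a path $X^0,\dots,X^m$. Each consecutive pair is governed by $(K^u)^{\otimes n}$. In each coordinate the law of the total displacement is the uniform measure plus $\frac\eta2(\delta_0-\delta_q)$, whose nontrivial Fourier coefficients are $0$ or $\eta$. Therefore
\begin{align*}
2(1-\eta)\Var f&\le\P(f(X^0)\ne f(X^m))\le m\,\P(f(X^0)\ne f(X^1))\\
&=2m\big(\Var f-\Cov(f,(K^u)^{\otimes n}f)\big).
\end{align*}
Since $(1-\eta)/m=1-c(K^u)$, this is the required inequality.
\end{proof}

As in Corollary \ref{cor:nicd}, a common dictator is therefore optimal for two and three players in this model. The Markov semigroup of the torus, also considered in \cite{LM}, can be reduced to the circle.

\begin{thm}
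Let $p\ge4$ be even. At every time $t>0$, dictators are optimal for the continuous time simple random walk on $\Z/p\Z$.
\end{thm}

\begin{proof}
Extend a function on $(\Z/p\Z)^n$ to $(\R/p\Z)^n$ by taking integer parts. This preserves means and dictators. Adding real noise $B$ to a uniform point moves its integer part by $j$ with probability $\E(1-|B-j|)_+$. By Corollary \ref{cor:sub} and continuity in $t$, it suffices to find, for almost every $t$, a centered Gaussian variable $B_t$ with random variance for which this is the law of the rate one walk on $\Z$.

For $\lambda>0$ define $\kappa>0$ by $\cosh\kappa=1+\lambda$, and put $\psi(\lambda)=\kappa^2/2$. Then
$$
\psi'(\lambda)=\frac\kappa{\sinh\kappa}=\int_0^\infty\frac{dv}{1+\lambda+\cosh v}
$$
is completely monotone, with $\psi'(0)=1$. So $\psi/\lambda$, $(1-\psi')/\lambda$ and $e^{-u\psi}$ for $u\geq0$ are completely monotone too. By Bernstein's theorem, there is a positive measure $\nu(dt,du)$ with
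$$
\int_{t\ge0} e^{-\lambda t}\nu(dt,du)=\frac{1-\psi'}\lambda\,\delta_0(du)+\frac{\psi\psi'}{\lambda}\,e^{-u\psi}du .
$$
The right side has mass $1/\lambda$, so $\nu=dt\,\nu_t(du)$ with probability measures $\nu_t$. Let the variance of $B_t$ have law $\nu_t$. A centered Gaussian variable whose variance is exponential with rate $\kappa^2/2$ has density $\frac\kappa2e^{-\kappa|x|}$. Hence, for $j\ne0$,
$$
\int_0^\infty e^{-\lambda t}\,\E(1-|B_t-j|)_+\,dt=\frac{\psi'}\lambda\cdot\frac\kappa2\cdot\frac{2(\cosh\kappa-1)}{\kappa^2}\,e^{-\kappa|j|}=\frac{e^{-\kappa|j|}}{\sinh\kappa}.
$$
This is the resolvent of the walk. Uniqueness of Laplace transforms completes the proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Our exact results concern balanced functions and the second moment. For other means, \eqref{eq:main1} is a dimension-free upper bound, and we have not determined the maximizers. For other moments and for mutual information, we have proved optimality only to first order as $t\to0$. It would be interesting to know whether the Courtade--Kumar inequality holds on products of spheres at every noise level. On the discrete torus, our argument does not cover odd $p$ or $\epsilon>1/2$. We also do not know whether the convexity of $V$ can be dropped from Theorem \ref{thm:main}. It is used only through \eqref{eq:iso}, and removing it would extend the theorem to double-well potentials.

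\begin{thebibliography}{99}
\bibitem{Ban} C. Bandle, On symmetrizations in parabolic equations, \emph{J. Analyse Math.} 30 (1976).
\bibitem{Bar} F. Barthe, Extremal properties of central half-spaces for product measures, \emph{J. Funct. Anal.} 182 (2001).
\bibitem{BBC} F. Barthe, C. Bianchini and A. Colesanti, Isoperimetry and stability of hyperplanes for product probability measures, arXiv:1102.3621.
\bibitem{BM} F. Barthe and B. Maurey, Some remarks on isoperimetry of Gaussian type, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000).
\bibitem{Bob} S. Bobkov, Extremal properties of half-spaces for log-concave distributions, \emph{Ann. Probab.} 24 (1996).
\bibitem{BL} B. Bollob\'as and I. Leader, Edge-isoperimetric inequalities in the grid, \emph{Combinatorica} 11 (1991).
\bibitem{Bor} C. Borell, Geometric bounds on the Ornstein--Uhlenbeck velocity process, \emph{Z. Wahrsch. Verw. Gebiete} 70 (1985).
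\bibitem{CGJ} Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair and D. P. Woodruff, A proof of the most informative Boolean function conjecture, arXiv:2609.24931.
\bibitem{EMN} R. S. Ellis, J. L. Monroe and C. M. Newman, The GHS and other correlation inequalities for a class of even ferromagnets, \emph{Comm. Math. Phys.} 46 (1976).
\bibitem{Gat} J. Gatheral, \emph{The Volatility Surface}, Wiley, 2006.
\bibitem{Had} H. Hadwiger, Gitterperiodische Punktmengen und Isoperimetrie, \emph{Monatsh. Math.} 76 (1972).
\bibitem{HW} P. Hartman and G. S. Watson, ``Normal'' distribution functions on spheres and the modified Bessel functions, \emph{Ann. Probab.} 2 (1974).
\bibitem{KM} S. Karlin and J. McGregor, Coincidence probabilities, \emph{Pacific J. Math.} 9 (1959).
\bibitem{KO} G. Kindler and R. O'Donnell, Gaussian noise sensitivity and Fourier tails, \emph{IEEE Conference on Computational Complexity}, 2012.
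\bibitem{KT} V. K. Ky and T. Tran, Dictators are most informative, arXiv:2609.24184.
\bibitem{LM} J. Li and M. M\'edard, Boolean functions: noise stability, non-interactive correlation distillation, and mutual information, \emph{IEEE Trans. Inform. Theory} 67 (2021).
\bibitem{Mil} E. Milman, Isoperimetric inequalities on slabs with applications to cubes and Gaussian slabs, arXiv:2403.06602.
\bibitem{MN} E. Mossel and J. Neeman, Robust optimality of Gaussian noise stability, \emph{J. Eur. Math. Soc.} 17 (2015).
\bibitem{MO} E. Mossel and R. O'Donnell, Coin flipping from a cosmic source: on error correction of truly random bits, \emph{Random Structures Algorithms} 26 (2005).
\bibitem{MORSS} E. Mossel, R. O'Donnell, O. Regev, J. E. Steif and B. Sudakov, Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality, \emph{Israel J. Math.} 154 (2006).
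\bibitem{Ros} A. Ros, The isoperimetric problem, in \emph{Global Theory of Minimal Surfaces}, Amer. Math. Soc., 2005.
\bibitem{Wit} H. S. Witsenhausen, On sequences of pairs of dependent random variables, \emph{SIAM J. Appl. Math.} 28 (1975).
\bibitem{Yu} L. Yu, Noise stability on the hypercube: order $7/8$, arXiv:2611.00868.
\end{thebibliography}

\end{document}
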